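\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Mdim}{Mdim}
\DeclareMathOperator{\VCdim}{VCdim}

\begin{document}
\title{The frequencies of a binary string of finite VC dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency of an infinite binary string is a point of the circle at which its averaged Fourier sums eventually stay away from zero. In this paper we determine how many independent frequencies a string of given VC dimension can have. A string with $k\geq 1$ independent frequencies has mask dimension at least $k+1$, and if $k\geq 2$ its VC dimension, in the sense of Johnson, is at least $k+2$. Both bounds are attained. We also show that a uniformly recurrent string of mask dimension 2 with an irrational frequency has the substrings of a coding of a rotation by one arc, padded with a fixed word. As applications we find the optimal rank of a Bohr set of almost periods, within a subgroup of bounded index, for subsets of finite abelian groups of given mask dimension, and we show that subsets of $\Z/p\Z$ ($p$ prime) of mask dimension 2 differ from arithmetic progressions in $o(p)$ elements.
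\end{abstract}

\section{Introduction}

Many strings are produced by clocks. A periodic string needs a clock with finitely many positions. A Sturmian string needs one hand turning through an irrational angle, and other strings need several hands turning at unrelated speeds. These speeds show up in Fourier sums. Write $\T=\R/\Z$ and $e(x)=e^{2\pi i x}$. We call $\theta\in\T$ a \textit{frequency} of the binary string $S=S_0S_1S_2\cdots$ if
$$\liminf_{N\to\infty}\Big|\frac1N\sum_{n<N}S_n\,e(-n\theta)\Big|>0.$$
Elements of an abelian group are \textit{independent} if no nontrivial integer combination of them vanishes. In particular, independent frequencies are irrational.

Johnson \cite{J} measures the complexity of a string in two ways. Indexes $i_1<\cdots<i_d$ give a \textit{full mask} if every binary word of length $d$ has the form $\langle S_{i_1+t},\ldots,S_{i_d+t}\rangle$. The \textit{mask dimension} $\Mdim(S)$ is the supremum of the sizes of full masks. The \textit{VC dimension} $\VCdim(S)$ is the Vapnik--Chervonenkis dimension of the family of sets $\{i:s_i=1\}$, where $s$ is a finite substring of $S$, indexed from 0. He shows that
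\begin{equation}\label{Ecompare}
\Mdim(S)\leq\VCdim(S)\leq\Mdim(S)+1.
\end{equation}

Strings of finite dimension are called \textit{null} in dynamics, and they are known to be close to rotations of compact groups \cite{Ku,HLSY}. That theory does not use the value of the dimension. We ask a question that does.

\medskip
\textbf{Question}: How many independent frequencies can a string of dimension at most $d$ have?
\medskip

The answer is as follows.

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$d$ & 1 & 2 & 3 & 4 & 5 & any $d\geq3$\\
\hline
mask dimension & 0 & 1 & 2 & 3 & 4 & $d-1$\\
\hline
VC dimension & 0 & 1 & 1 & 2 & 3 & $d-2$\\
\hline
\end{tabular}
\end{center}

A comparison of volumes based on Haussler's packing theorem \cite{H} gives the upper bound $d$ for mask dimension and $d-1$ for VC dimension. The exact values depend on topology. The first row comes from the top cohomology class of a torus. The second comes from a curve that would have to be a boundary and have odd winding number at the same time. Earlier work is discussed in Section \ref{Sconn}.

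\subsection{The structure of this paper}

In Section \ref{Swin} we replace a string by a family of open subsets of a compact group. Section \ref{Sex} gives the extremal examples, and computes the VC dimension of every Sturmian string. In Section \ref{Sfreq} we prove the two rows of the table (Theorem \ref{Tmain}).

We then look more closely at dimension 2. Theorem \ref{Ttwo} and Corollary \ref{Ctwo} show that there, for uniformly recurrent strings, an irrational frequency can only come from a single arc on a circle. The last section transfers the results to finite abelian groups.

\section{From strings to windows}\label{Swin}

Throughout, $K$ is a compact metrizable abelian group with Haar probability measure $\mu$. Measurable sets are taken modulo null sets, with the metric $\mu(A\triangle B)$. We say that $n$ sets form a \textit{Venn diagram on $V$} if each of their $2^n$ Boolean cells meets $V$ in positive measure. By default $V=K$.

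For measurable $W$, let $W^1$ be the largest open set almost contained in $W$, and $W^0$ the largest open set almost disjoint from $W$. The points of $W^c$ have \textit{color} $c$. Put $\partial W=K\setminus(W^0\cup W^1)$. The following is a version of known regularity results \cite{GR,CP}, and we include a proof.

\begin{lemma}\label{Lnull}
If only boundedly many translates of $W$ can form a Venn diagram, then $\mu(\partial W)=0$. Consequently $W=W^1$ almost everywhere, and $\partial W=\overline{W^0}\cap\overline{W^1}$.
\end{lemma}
\begin{proof}
Call a tuple $(t_\sigma:\sigma\in\{0,1\}^n)$ in $K$ an \textit{$n$-witness} if each set
$$X_j=\{x:1_W(x+t_\sigma)=\sigma_j\text{ for all }\sigma\},\qquad 1\leq j\leq n,$$
has positive measure. The $n$-witnesses form an open set, invariant under simultaneous translation. If this set is nonempty, Fubini's theorem gives $n$ translates $W-x_j$ forming a Venn diagram. So $n$ is bounded. Choose a nonempty open $V$ so as to minimize the largest $n$ for which $V$ contains an $n$-witness. Every nonempty open set then contains an $n$-witness.

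Suppose $\mu(\partial W)>0$. Translate $V$ so that $B=V\cap\partial W$ has positive measure. When the $t_\sigma$ are near 0, the sets $B-t_\sigma$ have a common point. Therefore $B$ contains an $n$-witness $(t_\sigma)$. By the definition of $\partial W$, there is a set of positive measure of tuples $(t_{\sigma c})$ in $V$, indexed by $\{0,1\}^{n+1}$, such that $1_W(t_{\sigma c})=c$ and $t_{\sigma c}$ is so close to $t_\sigma$ that $X_1,\ldots,X_n$ still have positive measure. For these tuples $0\in X_{n+1}$. Averaging over simultaneous translations shows that the tuples with $0\in X_{n+1}$ and $\mu(X_{n+1})=0$ form a null set. So $V$ contains an $(n+1)$-witness, a contradiction.
\end{proof}

\begin{definition}
A \emph{window system} on $K$ is a random measurable set $W\subseteq K$ whose law $P$ is translation invariant and satisfies the following.
\begin{enumerate}
\item Only boundedly many sets in the support of $P$ can form a Venn diagram.
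\item The function $\rho(g)=\E\,\mu(W\triangle(W+g))$ is positive for $g\neq0$.
\end{enumerate}
The sets in the support of $P$ are called \emph{windows}.
\end{definition}

Translates of windows are windows. By Lemma \ref{Lnull} we may represent each window $W$ by the open set $W^1$, and we always do so. The metric $\rho(s-t)$ induces the topology of $K$, and invariance gives
\begin{equation}\label{Esep}
P(t\in\partial W)=0,\qquad P(s\in W^0,\ t\in W^1)=\rho(t-s)/2 .
\end{equation}

For $Z\subseteq K$, let $m(Z)$ be the largest $n$ for which there are windows $W_1,\ldots,W_n$ such that each of the $2^n$ open sets $\bigcap_jW_j^{\sigma_j}$ meets $Z$. We put $m(\emptyset)=-\infty$. When $Z$ is open this is the largest size of a Venn diagram of windows on $Z$. By (\ref{Esep}), $m(Z)\geq1$ as soon as $Z$ has two points.

Let $T$ be the shift on $\{0,1\}^\Z$. A $T$-invariant probability measure $\nu$ \textit{belongs to} $S$ if every word of positive measure occurs infinitely often in $S$. An \textit{eigenvalue} of $\nu$ is a $\theta\in\T$ such that $f\circ T=e(\theta)f$ for some nonzero $f\in L^2(\nu)$.

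\begin{lemma}\label{Leigen}
Some measure belonging to $S$ has all frequencies of $S$ as eigenvalues. Each single frequency is an eigenvalue of an ergodic measure belonging to $S$.
\end{lemma}
\begin{proof}
Let $\nu$ be given by the limiting densities of words along a sequence of prefixes of $S$ for which these limits exist. It belongs to $S$. Let $\theta$ be a frequency and put $f_M(\omega)=M^{-1}\sum_{n<M}\omega_ne(-n\theta)$. By the triangle inequality, $\int|f_M|\,d\nu$ is at least the lower limit that defines a frequency, for every $M$. By the ergodic theorem $f_M$ converges almost everywhere. The limit $f$ is nonzero and satisfies $f\circ T=e(\theta)f$. The same is then true for a positive proportion of the ergodic components of $\nu$, almost all of which belong to $S$.
\end{proof}

We will use Haussler's theorem \cite{H} in this form: in any probability space, a family of sets of VC dimension at most $d$ whose pairwise symmetric differences have measure greater than $\epsilon$ has $O_d(\epsilon^{-d})$ members.

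\begin{proposition}\label{Pmodel}
Suppose $\Mdim(S)<\infty$ and $\nu$ belongs to $S$. Then there are a group $K$, a homomorphism $\tau:\Z\to K$ with dense image, and a window system on $K$ such that the following hold.
\begin{enumerate}
\item $\Mdim(S)\geq m(K)$, and $\VCdim(S)\geq m(V)+1$ for every window $V$.
\item The random string $\langle1_W(\tau(n)):n\in\Z\rangle$ has law $\nu$.
\item For each eigenvalue $\theta$ of $\nu$, some character $\chi$ of $K$ has $\chi(\tau(1))=e(\theta)$.
\item If $\nu$ is ergodic, the windows are the translates of one set.
\end{enumerate}
\end{proposition}
\begin{proof}
We begin with an observation. Suppose that points $\omega^1,\ldots,\omega^r$ in the support of $\nu$ and integers $n_\sigma$, $\sigma\in\{0,1\}^r$, satisfy $\omega^j_{n_\sigma}=\sigma_j$. After a shift all $n_\sigma\geq0$. Since $\nu$ belongs to $S$, there are $i_j\geq0$ with $S_{i_j+n_\sigma}=\sigma_j$, and so $\Mdim(S)\geq r$. Suppose that a further point of the support has a 1 at every $n_\sigma$. Then there is $i_0>i_1,\ldots,i_r$ with $S_{i_0+n_\sigma}=1$ for all $\sigma$. The substrings of lengths $i_0$ and $i_0+1$ starting at the $n_\sigma$ shatter $\{i_0,\ldots,i_r\}$, and so $\VCdim(S)\geq r+1$.

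Let $b_n=\{\omega:\omega_n=1\}$. By the observation, these sets have finite VC dimension on the support of $\nu$. By Haussler's theorem, the invariant pseudometric $\nu(b_n\triangle b_{n'})$ on $\Z$ is totally bounded. Let $K$ be its completion and $\tau$ the natural map. Extend $n\mapsto b_n$ to an isometry $t\mapsto b_t$ from $K$ into the measure algebra of $\nu$. Choose a jointly measurable version, and put $W_\omega=\{t:\omega\in b_t\}$. Almost surely $W_{T\omega}=W_\omega-\tau(1)$. So the law $P$ of $W_\omega$ is invariant under $\tau(\Z)$, and hence under $K$. If $\nu$ is ergodic, the $K$-orbit of $W_\omega$ is almost surely constant, which gives (4).

Suppose $r$ sets in the support of $P$ form a Venn diagram. This is an open condition, so $r$ independent samples satisfy it with positive probability. By Fubini's theorem there are $t_\sigma\in K$ such that each event
$$\{\omega:1_{b_{t_\sigma}}(\omega)=\sigma_j\text{ for all }\sigma\},\qquad 1\leq j\leq r,$$
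has positive measure. If the diagram is on a further set of the support, the same argument also gives $\nu(\bigcap_\sigma b_{t_\sigma})>0$. These inequalities persist when the $t_\sigma$ are moved to nearby points $\tau(n_\sigma)$. The observation now bounds $r$ as in (1).

Next, $\E\,\mu(\bigcap_i(W-t_i))=\nu(\bigcap_ib_{t_i})$ for any finitely many $t_i$. This shows that $\rho$ is the metric of $K$. Thus we have a window system, and (2) holds.

Finally, if $\tau(n_i)\to0$ then $f\circ T^{n_i}\to f$ in $L^2(\nu)$, first for cylinder functions and then for all $f$. So for an eigenvalue $\theta$ the map $n\mapsto e(n\theta)$ extends continuously to $K$. This gives (3).
\end{proof}

\section{Examples}\label{Sex}

\subsection{Balls}

\begin{proposition}\label{Pball}
Let $\theta_1,\ldots,\theta_k\in\T$ be independent, and let $B\subseteq\T^k$ be the ball of radius $1/10$ about 0. Put $S_n=1$ iff $(n\theta_1,\ldots,n\theta_k)\in B$. Then each $\theta_j$ is a frequency of $S$, $\Mdim(S)\leq k+1$, and $\VCdim(S)\leq k+2$.
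\end{proposition}
\begin{proof}
By equidistribution the Fourier averages at $\theta_j$ tend to $\int_Be(-y_j)\,dy$, whose real part is positive. A full mask gives a subset of $\T^k$ shattered by translates of $B$. It lies in one translate, which we lift to $\R^k$. Every other translate has at most one lift meeting this one. So the lifted points are shattered by Euclidean balls, and there are at most $k+1$ of them \cite{D}. Now use (\ref{Ecompare}).
\end{proof}

\subsection{Arcs and Sturmian strings}

\begin{proposition}\label{Parc}
Let $\alpha$ be irrational and $I\subseteq\T$ an arc of length $\ell\in(0,1)$. Put $S_n=1$ iff $n\alpha+\beta\in I$. Then $\VCdim(S)=2$ if $\ell<1/2$, and $\VCdim(S)=3$ if $\ell>1/2$.
\end{proposition}
\begin{proof}
Two indexes with $i_1\alpha$ close to $i_2\alpha$ give a full mask, so $\VCdim(S)\geq2$. Since substrings can be truncated, indexes $i_1<i_2<i_3$ are shattered iff translates of $I$ cut out of the points $y_j=i_j\alpha$ all four subsets containing $y_3$.

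Let $\ell<1/2$. If one translate contains all three points, then every other translate meets it in an initial or final segment. So neither the middle point alone nor the two outer points alone can be cut out. One of these two subsets contains $y_3$. Thus $\VCdim(S)=2$.

Let $\ell>1/2$. Complementation preserves mask dimension, so the first case and (\ref{Ecompare}) give $\VCdim(S)\leq3$. Choose $y_1,y_2$ very close together and $y_3$ nearly opposite to them. Translates of $\T\setminus I$ that avoid $y_3$ cut out every subset of $\{y_1,y_2\}$. Thus $\VCdim(S)=3$.
\end{proof}

A Sturmian string is such a coding, with $\ell$ equal to its density of 1's. This determines its VC dimension, which was left open in \cite{J}. That its mask dimension is 2 follows already from \cite{KZ}.

\section{Dimension and the number of frequencies}\label{Sfreq}

Fix a window system on $K$. For a closed set $Z$ and a window $W$, the \textit{cut} of $Z$ by $W$ is
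$$\delta_WZ=\overline{Z\cap W^0}\cap\overline{Z\cap W^1}.$$
As in the usual proof of Sauer's lemma, cutting lowers the dimension.

\begin{lemma}\label{Lcut}
If $V$ is open, then $m(V\cap\delta_WZ)\leq m(V\cap Z)-1$.
\end{lemma}
\begin{proof}
An open set that meets $V\cap\delta_WZ$ meets both $V\cap Z\cap W^0$ and $V\cap Z\cap W^1$. So $W$ can be added to any list of windows witnessing the left side.
\end{proof}

\subsection{Mask dimension}

We use \v{C}ech cohomology with rational coefficients. On compact spaces it turns inverse limits into direct limits, and it has a Mayer--Vietoris sequence for any two closed sets \cite[Chapter 6]{Sp}.

\begin{theorem}\label{Tmask}
If a nonempty closed set $Z\subseteq K$ has nonzero reduced cohomology in degree $j\geq0$, then $m(Z)\geq j+1$. In particular, if $K$ has $k\geq1$ independent characters then $m(K)\geq k+1$.
\end{theorem}
\begin{proof}
We induct on $j$. If $j=0$ then $Z$ has two points. Let $j\geq1$ and fix a nonzero class in $H^j(Z)$. By continuity and Zorn's lemma, we may shrink $Z$ so that the class is nonzero on $Z$ and zero on every proper closed subset.

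By (\ref{Esep}), some window $W$ gives different colors to two points of $Z$ and has $\partial W$ disjoint from a countable dense subset of $Z$. Then $\overline{Z\cap W^0}$ and $\overline{Z\cap W^1}$ are proper closed subsets that cover $Z$. The class vanishes on both. By Mayer--Vietoris, their intersection $\delta_WZ$ is nonempty and has nonzero reduced cohomology in degree $j-1$. Induction and Lemma \ref{Lcut} give $m(Z)\geq j+1$.

Now $k$ independent characters define a surjection $K\to\T^k$, and $K$ is an inverse limit of Lie groups through which this map factors. The top class of $\T^k$ pulls back to a nonzero class on each of them, since the identity component is a torus mapping onto $\T^k$. Therefore $H^k(K)\neq0$.
\end{proof}

\subsection{VC dimension}

For VC dimension we need a Venn diagram of $k+1$ windows on one further window. Short arcs show that this can fail when $k=1$. We will prove that it never fails when $k\geq2$. The first step shows that a counterexample would be quite regular.

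Call a character $\chi$ \textit{visible} if $a_\chi=\E\,|\widehat{1_W}(\chi)|$ is positive. Clearly
\begin{equation}\label{Evis}
a_\chi\,|\chi(g)-1|\leq\rho(g).
\end{equation}
If every visible character equals 1 at $g$, then $\rho(g)=0$. So the visible characters separate points, and they generate the dual group.

\begin{lemma}\label{Lbv}
Suppose $K$ has $k\geq1$ independent characters and $m(V)\leq k$ for some nonempty open $V$. Then $K$ is a Lie group of dimension $k$, and almost every window has finite perimeter.
\end{lemma}
\begin{proof}
Let $B_\epsilon=\{g:\rho(g)\leq\epsilon\}$. Given finitely many $t\in V$, discard the null set of windows having one of them on the boundary. The events $\{W:t\in W\}$ then have VC dimension at most $k$. By Haussler's theorem, $O(\epsilon^{-k})$ translates of $B_\epsilon$ cover $V$. So $\mu(B_\epsilon)\geq c\epsilon^k$ for small $\epsilon$, with $c>0$.

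Choose $k$ independent visible characters. They define a surjection $\pi:K\to\T^k$, and $|\pi(g)|\leq C\rho(g)$ by (\ref{Evis}). If $h_1,\ldots,h_r\in\ker\pi$ are distinct, then for small $\epsilon$ the sets $h_i+B_\epsilon$ are disjoint. They lie in the preimage of a ball of radius $C\epsilon$, so $r$ is bounded. Thus $\ker\pi$ is finite and $K$ is a finite union of flat $k$-tori.

For small $\epsilon$, the set $B_\epsilon$ lies in the Euclidean ball of radius $C\epsilon$ about 0. Choose $g_{1,\epsilon},\ldots,g_{k,\epsilon}\in B_\epsilon$ with determinant of largest absolute value. By Cramer's rule $B_\epsilon\subseteq\sum_i[-1,1]g_{i,\epsilon}$, so this value is at least a constant times $\epsilon^k$. Hence, along a sequence $\epsilon\to0$, the vectors $g_{i,\epsilon}/\epsilon$ tend to a basis $u_1,\ldots,u_k$. By Fatou's lemma, almost every $W$ has
$$\liminf\ \epsilon^{-1}\mu(W\triangle(W+g_{i,\epsilon}))<\infty$$
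for each $i$. The distributional derivatives of $1_W$ in the directions $u_i$ are then finite measures.
\end{proof}

We need three standard facts about sets of finite perimeter and integral currents on flat tori \cite{F}. We write $Q\llcorner W$ for the restriction of a current $Q$ to $W$.

\begin{enumerate}
\item[(G1)] If $W$ has finite perimeter and $v$ lies in its reduced boundary $\partial^*W$, then the dilates of $W$ about $v$ converge locally in measure to a half-space. Its outer unit normal is called the normal at $v$ \cite[4.5.5--4.5.6]{F}.
\item[(G2)] Let $Q$ be an integral $j$-cycle of multiplicity one, $j\geq1$, concentrated on a Borel set $M$. Let $W$ have finite perimeter. For almost every $x$, the current $\partial(Q\llcorner(W+x))$ is an integral $(j-1)$-cycle of multiplicity one, possibly zero, concentrated on $M\cap(\partial^*W+x)$. This is the slicing theorem \cite[4.3.1, 4.3.6, 4.3.8]{F}, applied to $Q\times W$ and the map $(t,w)\mapsto t-w$.
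\item[(G3)] An integral 1-cycle is a sum of countably many simple closed Lipschitz curves whose lengths add up to its mass \cite[4.2.25]{F}.
\end{enumerate}

Adding an independent uniform translation does not change $P$. So a statement about almost all translates of almost all windows is a statement about almost all windows, and conversely.

\begin{theorem}\label{Tvc}
If $K$ has $k\geq2$ independent characters, then $m(V)\geq k+1$ for some window $V$.
\end{theorem}
\begin{proof}
Suppose, for a contradiction, that $m(V)\leq k$ for all windows $V$. Lemma \ref{Lbv} applies.

\medskip
\textit{Step 1: cutting down to a 1-cycle.} Let $Q$ be a nonzero integral $j$-cycle of multiplicity one, with $j\geq1$ and support $Z$. By (\ref{Esep}), $Q$ almost surely has no mass on $\partial W$. In that case $\partial(Q\llcorner W^1)=-\partial(Q\llcorner W^0)$, so this current is supported in $\delta_WZ$.

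It is also nonzero with positive probability. Otherwise $Q\llcorner(W+x)$ is a cycle for almost all $W$ and $x$. Integrating against $\chi(x)$ shows that $\chi Q$ is a cycle for every visible $\chi$. Since $Q$ is a cycle, the contraction of $Q$ with $d\chi$ vanishes. The forms $d\chi/(i\chi)$ span the cotangent space, so $Q=0$.

Starting with $K$ itself, apply this and (G2) $k-1$ times. We obtain a nonzero integral 1-cycle $\gamma$ of multiplicity one. Because $k\geq2$, it is a boundary, and it is concentrated on the reduced boundary $\Sigma$ of the last window $W_*$ that was used. By Lemma \ref{Lcut}, its support $\Gamma$ satisfies $m(V\cap\Gamma)\leq1$ for every window $V$.

Call $v,v'$ \textit{far} if no window contains both. Since windows are open and lie in the support of $P$, this is equivalent to $P(v,v'\in W)=0$. We note two facts.
\begin{enumerate}
\item[(a)] For any window $W$, distinct points of $\delta_W\Gamma$ are far. Indeed, if both lay in a window $V$, Lemma \ref{Lcut} would give $m(V\cap\Gamma)\geq2$.
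\item[(b)] Far points $v,v'\in\Sigma$ have opposite normals. Indeed, $W_*-v$ and $W_*-v'$ are disjoint, and hence so are the open half-spaces given by (G1).
\end{enumerate}
By (b), no three points of $\Sigma$ are pairwise far.

\medskip
\textit{Step 2: $\gamma$ is a single curve.} Decompose $\gamma$ by (G3). The curves lie in $\Gamma$, and almost every point of each curve lies in $\Sigma$ and on no other curve. Apply (G2) to each curve, with $M$ the set of these points. Up to length zero, almost every window meets each curve in finitely many arcs, whose endpoints lie in $\Sigma\cap\delta_W\Gamma$ and on no other curve. By (a) and (b) there are at most two endpoints on all the curves together.

By (\ref{Esep}), any given curve receives both colors with positive probability. It therefore contains two far points of $\Sigma$. These are almost surely not in $\partial W$, so almost surely $W$ does not cover that curve up to length zero. Thus almost every window meets the curves, up to length zero, either in nothing or in one proper arc of one curve. It follows that points on different curves are far. A second curve would now give three pairwise far points of $\Sigma$.

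So $\gamma$ is one simple closed curve $z(s)$, parametrized by an oriented circle. Let $I_W$ be the arc of parameters covered by $W$, and write $I_W=(a_W,b_W)$ when it is nonempty. For each fixed $s$, almost surely $s$ is not an endpoint of $I_W$, and $z(s)\in W$ iff $s\in I_W$.

\medskip
\textit{Step 3: the arcs are semicircles.} Put $\lambda=P(0\in W)$. Define a measure on the parameter circle by $\eta(E)=P(I_W\neq\emptyset,\ a_W\in E)$. It has no atoms, and it has full support by (\ref{Esep}). Reparametrize so that $\eta$ is Lebesgue measure on $\R/\ell\Z$, where $\ell$ is its total mass.

Let $W,W'$ be independent samples. By (a), almost surely neither of $I_W,I_{W'}$ contains both endpoints of the other. Hence, when both are nonempty, $b_W\in I_{W'}$ iff $a_{W'}\in I_W$. Taking probabilities over $W'$ gives $\eta(I_W)=\lambda$ for almost every $W$ with $I_W\neq\emptyset$. So the arcs have length $\lambda$ and uniformly distributed starting points. Therefore $z(s)$ and $z(s')$ are far iff $s$ and $s'$ are at distance at least $\lambda$ in $\R/\ell\Z$. In particular $\ell\geq2\lambda$.

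Suppose $\ell>2\lambda$. Choose an odd $n$ with $h=(n-1)\ell/(2n)\geq\lambda$. Since $z(a_W)\in\Sigma$ almost surely, we have $z(s)\in\Sigma$ for almost every $s$. So for some $s$ all the points $z(s+jh)$, $0\leq j\leq n$, lie in $\Sigma$. Consecutive points are far, and the last equals the first. By (b), a normal is unchanged by an odd number of reversals, which is absurd. Thus $\ell=2\lambda$.

\medskip
\textit{Step 4: a winding number.} For each $s$, almost surely $1_W(z(s))+1_W(z(s+\lambda))$ equals 1 if $I_W\neq\emptyset$ and 0 otherwise. Therefore
$$1_W(x+z(s))+1_W(x+z(s+\lambda))=1_W(x+z(0))+1_W(x+z(\lambda))$$
for almost all $W$ and $x$. Taking Fourier coefficients in $x$, we find that $\chi(z(s))+\chi(z(s+\lambda))$ is constant for every visible $\chi$.

Choose a visible $\chi$ that is not constant on the curve. It takes infinitely many values there. A nonzero complex number is an ordered sum of two numbers of modulus 1 in at most two ways, so the constant is 0. Thus $\chi(z(s+\lambda))=-\chi(z(s))$, and $\chi\circ z$ has odd winding number. But this number is the integral of the closed form $d\chi/(2\pi i\chi)$ over the boundary $\gamma$, and so it is 0.
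\end{proof}

\begin{theorem}\label{Tmain}
Suppose $S$ has $k\geq1$ independent frequencies. Then
$$\Mdim(S)\geq k+1,\qquad \VCdim(S)\geq\begin{cases}2&\text{if }k=1,\\ k+2&\text{if }k\geq2.\end{cases}$$
Any $k$ independent elements of $\T$ are frequencies of a string for which both bounds are equalities.
\end{theorem}
\begin{proof}
We may assume $\Mdim(S)<\infty$. Lemma \ref{Leigen} and Proposition \ref{Pmodel} give a window system on a group with $k$ independent characters. The bounds follow from Proposition \ref{Pmodel}(1), Theorems \ref{Tmask} and \ref{Tvc}, and (\ref{Ecompare}). Propositions \ref{Pball} and \ref{Parc} give equality.
\end{proof}

\begin{corollary}\label{Cmef}
The same lower bounds hold if $S$ is uniformly recurrent and the maximal equicontinuous factor of its subshift has dimension at least $k$.
\end{corollary}
\begin{proof}
The subshift has $k$ independent continuous eigenvalues. Any invariant measure on it has these eigenvalues and belongs to $S$. Use such a measure in place of Lemma \ref{Leigen}.
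\end{proof}

\section{Strings of dimension 2}\label{Stwo}

Strings of dimension 2 are plentiful, since they include those given by infinite Sidon sets \cite{J}. An irrational frequency makes them much more rigid.

\begin{theorem}\label{Ttwo}
Suppose $K$ has a character of infinite order. Let $W\subseteq K$ be a measurable set that is fixed, modulo null sets, by no nonzero translation, and suppose that no three translates of $W$ form a Venn diagram. Then $K$ is a finite union of circles and, modulo null sets, $W$ consists of one proper arc and possibly some whole circles.
\end{theorem}
\begin{proof}
A uniformly random translate of $W$ is a window system. A pattern $\sigma$ \textit{occurs} on a tuple $(x_j)$ if the open set $\{t:t+x_j\in W^{\sigma_j}\text{ for all }j\}$ is nonempty. Let $p_\sigma$ be the measure of this set. On every triple, some pattern fails to occur.

Call $x$ \textit{crossing} if all four patterns occur on $(0,x)$. The patterns 01 and 10 occur whenever $x\neq0$, so all small $x\neq0$ are crossing. If $x$ is crossing, then 000, 001, 110 and 111 occur on all triples close to $(0,0,x)$. On such a triple one of 010, 011, 100, 101 must be missing.

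\medskip
\textit{Step 1: $K$ is a finite union of circles.} By duality there is a nontrivial continuous homomorphism $\phi:\R\to K$. Fix $s_0$ with $\phi(s_0)\neq0$. For each color $c$, choose $t_c\in W^c$ with $t_c+\phi(s_0)\in W^{1-c}$. By recurrence there are $s^-<0<s^+$ with $t_c+\phi(s^\pm)\in W^{1-c}$ for both colors. Choose an open neighborhood $N$ of 0 whose nonzero elements are crossing, such that
$$t_c+N+N\subseteq W^c,\qquad t_c+\phi(s^\pm)+N+N\subseteq W^{1-c}.$$
Choose $\delta>0$ so that $\phi([-2\delta,2\delta])\subseteq N$ and $\phi$ does not vanish on $(0,2\delta]$.

Suppose $K$ is not a Lie group. Then it has arbitrarily small nontrivial closed subgroups. Choose one, $H$, such that $H+\phi([-2\delta,2\delta])\subseteq N$, $H$ misses $\phi([\delta,2\delta])$, and $\rho<\rho(\phi(\delta))/2$ on $H$. Fix a nonzero $h\in H$ and put $f(s)=\rho(h+\phi(s))$. This function has no zero in $[-\delta,\delta]$, because an integer multiple of such a zero would lie in $[\delta,2\delta]$. Also $f(0)<f(\pm\delta)$. So $f$ has a minimum on $[-\delta,\delta]$ at an interior point $s^*$, and $h+\phi(s^*)$ is crossing.

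For small $\epsilon>0$, the intermediate value theorem gives $s\in[s^*,s^*+\epsilon]$ with $f(s)=f(s-\epsilon)$. Put $g=\phi(\epsilon)$ and $x=h+\phi(s)$. On the triple $(0,g,x)$ we have
$$p_{100}+p_{011}=p_{010}+p_{101},\qquad p_{100}+p_{101}=p_{010}+p_{011}.$$
The first equation says $\rho(x)=\rho(x-g)$, and the second says $\mu(W)=\mu(W-g)$. Hence $p_{10c}=p_{01c}$ for both colors $c$, and for one color both vanish. For this $c$,
\begin{equation}\label{Erun}
\text{if }t\in W^c\text{, then }t-x\text{ and }t-x+g\text{ do not have opposite colors.}
\end{equation}

Choose $t_*\in t_c+N$ so that the countable set $t_*+\Z x+\Z g$ avoids $\partial W$. Let $B$ be its intersection with $t_*+H+\phi([-\delta,\delta])$. The \textit{run} of a point $t\in W^c$ is the maximal interval of integers $j$ around 0 with $t+jg\in W^c$. By the choice of $s^\pm$, the points of $B$ have runs of bounded length. If $t\in B$, then
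$$t-x\in t_*+H+\phi([-2\delta,2\delta])\subseteq W^c,$$
so by (\ref{Erun}) the run of $t-x$ is longer than that of $t$. Steps of $\pm g$ within the displayed set lead from $t-x$ back to $B$, and they do not change the length of the run. So the runs in $B$ are unbounded, a contradiction.

Thus $K$ is a Lie group, and its dimension is 1 by Theorem \ref{Tmask}. Orient its circles compatibly with translation, and measure length by $\mu$.

\medskip
\textit{Step 2: $\partial W$ is finite.} Otherwise it accumulates at a point $a$, say from the left. Call an open interval \textit{rich} if it contains points colored 0, 1, 0 in this order. There are rich intervals arbitrarily close to $a$ on its left. For small $\epsilon$, walking through a rich interval in steps of $\epsilon$ from a generic start finds both 01 and 10 as colorings of a pair $(t,t+\epsilon)$.

Choose a component $J=(b',b)$ of $K\setminus\partial W$ very close to $a$, and let $c$ be its color. Choose $\kappa>0$ and a rich interval $I_1\subseteq(a-|J|/2,a-\kappa)$. As $b\in\partial W$, there is $y\in W^{1-c}$ with $0<y-b<\kappa$. Then $x=y-a$ is small and nonzero, hence crossing, and $I_1+x\subseteq J$. Choose a rich $I_2$ so close to $a$ that $I_2+x\subseteq W^{1-c}$. For small $\epsilon$ all eight patterns occur on $(0,\epsilon,x)$, a contradiction.

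\medskip
\textit{Step 3: there is only one arc.} Call a circle \textit{full}, \textit{empty} or \textit{mixed} according to how it meets $W$. Some circle is mixed, since $W$ is fixed by no nonzero translation. Let $L$ and $R$ be the sets of left and right endpoints of the arcs of $W^1$. We claim that
\begin{equation}\label{Emono}
\text{if $x$ is crossing, then $L+x$ or $R+x$ is contained in some $W^c$.}
\end{equation}
If not, each of these sets meets both $\overline{W^0}$ and $\overline{W^1}$. On the triple $(0,2\epsilon,x+\epsilon)$, positions near $L$ then give 010 and 011, and positions near $R$ give 100 and 101. This proves (\ref{Emono}).

The even function $\psi(x)=\mu(W\cap(W+x))$ is piecewise linear, with
$$\psi'(x)=|(R+x)\cap W|-|(L+x)\cap W|.$$
Let $I=(l,r)$ be shortest among the arcs of both colors. Complementing $W$ if necessary, we may assume that it has color 1. Suppose that $J=(l',r')$ is another arc of color 1. As $x$ moves from $x_1=l'-l$ to $x_2=r'-r$, the arc $I+x$ slides through $J$. In particular $x\neq0$ throughout.

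Both 00 and 11 occur on $(0,x_1)$ near $l$, so $x_1$ is crossing. Since $l+x_1\in\partial W$ and $r+x_1\in\overline J$, (\ref{Emono}) gives $R+x_1\subseteq W^1$. Hence $\psi'>0$ just to the left of $x_1$. In the same way $\psi'<0$ just to the right of $x_2$. So the maximum of $\psi$ on a slightly larger interval is attained only in $[x_1,x_2]$. Let $x$ attain it. Then $\psi(x)$ exceeds the minimum of $\psi$ on the circle $C$ containing $x$.

Let $D$ be the union of the mixed circles whose translates by $x$ are mixed. For $y\in C$ and each color $c$, the measure of $\{t\in D:t,t+y\in W^c\}$ differs from $\psi(y)$ by a constant. So both measures are positive at $y=x$. In particular $x$ and $-x$ are crossing.

By (\ref{Emono}), $\psi$ is monotone near $x$, and hence constant on one side of $x$. Moving $x$ slightly, we may assume that $\psi$ is constant near $x$ and that $\partial W+x$ misses $\partial W$. Now $\psi'(\pm x)=0$, so (\ref{Emono}) shows that $\partial W+x$ and $\partial W-x$ each have a single color. The first color is 1, because $I+x\subseteq J$. If the second were 1 as well, the nonempty set $\{t\in D:t,t+x\in W^0\}$ would have no boundary points. This is impossible on mixed circles. Therefore
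$$\partial W+x\subseteq W^1,\qquad\partial W-x\subseteq W^0.$$
It follows that $\{t\in D:t\in W^1,\ t+x\in W^0\}$ has no boundary points, and so it is empty.

Thus $x$ carries each mixed circle to a full circle, or to a mixed circle containing strictly more of $W$. Likewise $-x$ carries each mixed circle to an empty circle, or to a mixed circle containing strictly less. As there are finitely many circles, $x$ carries some mixed circle to a full one and some empty circle to a mixed one. So every $y\in C$ is crossing, and both $L+y$ and $R+y$ meet $W^1$. Since $I$ is shortest, we can choose $y\in C$ with $I+y$ inside an arc of color 0 on the circle of $J$. Then both $L+y$ and $R+y$ also meet $\overline{W^0}$, contradicting (\ref{Emono}).
\end{proof}

An \textit{arc string} is a string $u_0wu_1wu_2w\cdots$, where $w$ is a fixed finite word, possibly empty, and $u_n=1$ iff $n\alpha+\beta\in I$. Here $\alpha$ is irrational and $I$ is an arc of length in $(0,1)$.

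\begin{corollary}\label{Ctwo}
Suppose $\Mdim(S)\leq2$ and $S$ has an irrational frequency. Then there is an arc string all of whose finite substrings occur in $S$. If $S$ is uniformly recurrent, the two strings have the same finite substrings.
\end{corollary}
\begin{proof}
Apply Proposition \ref{Pmodel} to the ergodic measure from Lemma \ref{Leigen}. Theorem \ref{Ttwo} describes $K$ and $W$. If $K$ has $q$ circles, then $\tau(1)$ permutes them cyclically and $\tau(q)$ rotates each of them irrationally. Choose $t$ on the mixed circle with $t+\tau(\Z)$ disjoint from $\partial W$. Then $\langle1_W(t+\tau(n)):n\geq0\rangle$ is an arc string. Its substrings have positive measure by Proposition \ref{Pmodel}(2), so they occur in $S$. If $S$ is uniformly recurrent, each substring of $S$ occurs in all sufficiently long ones, and hence in the arc string.
\end{proof}

\textbf{Question}: Let $k\geq2$. If $S$ has mask dimension $k+1$ and $k$ independent frequencies, must its frequencies lie in a finitely generated group?

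\section{Finite groups and generalizations}

The mask dimension of a subset $A$ of a finite abelian group $G$ is the VC dimension of its family of translates. In this setting the number of frequencies becomes the rank of a Bohr set.

\begin{theorem}\label{Tfinite}
Let $d\geq1$ and $\epsilon>0$. There is $M=M(d,\epsilon)$ for which the following hold.
\begin{enumerate}
\item If $G$ is a finite abelian group and $A\subseteq G$ has mask dimension at most $d$, then there are a subgroup $H$ of index at most $M$ and characters $\zeta_1,\ldots,\zeta_{d-1}$ of $G$ such that $|A\triangle(A+g)|\leq\epsilon|G|$ whenever $g\in H$ and $|\zeta_i(g)-1|\leq1/M$ for all $i$.
\item If $p>M$ is prime and $A\subseteq\Z/p\Z$ has mask dimension at most 2, then $A$ differs from an arithmetic progression (possibly empty) in at most $\epsilon p$ elements.
\end{enumerate}
For $d\geq2$ and $\epsilon$ small in terms of $d$, statement (1) is false with $d-2$ characters.
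\end{theorem}
\begin{proof}
Suppose that $A_n\subseteq G_n$ is a counterexample with $M=n$, for every $n$. Write $1_{A_n}=\sum_ja_{n,j}\chi_{n,j}$, listing the characters by decreasing $|a_{n,j}|$ and padding with zero terms.

The tails $\sum_{j>J}|a_{n,j}|^2$ tend to 0 uniformly in $n$. To see this, let $B$ be the set of $g$ with $|A_n\triangle(A_n+g)|\leq\kappa|G_n|$. By Haussler's theorem it has density at least some $\beta(d,\kappa)>0$. Convolution with the uniform measure $\mu_B$ moves $1_{A_n}$ by at most $\sqrt\kappa$ in $L^2$. By Parseval's identity, at most $4/\beta$ characters have $|\widehat{\mu_B}|>1/2$, and the remaining characters carry total squared coefficient at most $4\kappa$.

Pass to a subsequence with $a_{n,j}\to a_j$ for each $j$, and discard the indexes with $a_j=0$. We may also assume that each relation among finitely many of the $\chi_{n,j}$ either holds for all large $n$ or fails for all large $n$. Let $\Lambda$ be the abelian group with generators $\chi_j$ and the relations that eventually hold. Let $K$ be its dual, and put $F=\sum_ja_j\chi_j\in L^2(K)$.

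The maps $\pi_n=(\chi_{n,j})_j$ send $G_n$ into a product of circles containing $K$. Comparing Fourier coefficients shows that the images of the uniform measures converge weakly to Haar measure on $K$. Given $x_1,\ldots,x_r\in K$, we can therefore choose $g_{n,i}\in G_n$ with $\pi_n(g_{n,i})\to x_i$. By the tail estimate, the joint distribution of the functions $1_{A_n}(\cdot+g_{n,i})$ converges to that of the $F(\cdot+x_i)$. Hence $F=1_W$ for a set $W$, no $d+1$ translates of which form a Venn diagram. No nonzero translation fixes $W$, since the $\chi_j$ generate $\Lambda$. By Theorem \ref{Tmask}, $\Lambda$ has rank at most $d-1$.

For (1), fix $J$ so that the tails are less than $\epsilon/8$ for large $n$. The group generated by $\chi_1,\ldots,\chi_J$ is the sum of a finite group and a free abelian group of rank at most $d-1$. It is finitely presented, so for large $n$ the assignment $\chi_j\mapsto\chi_{n,j}$ defines a homomorphism on it. Let $H$ be the common kernel of the image of the finite part. Let the $\zeta_i$ be the images of a basis of the free part, padded with trivial characters. Then $H$ has bounded index, and on $H$ each $\chi_{n,j}$ with $j\leq J$ is a fixed monomial in the $\zeta_i$. For $g$ as in (1), Parseval's identity gives $|A_n\triangle(A_n+g)|\leq(\epsilon/2+o(1))|G_n|$. This is a contradiction.

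For (2), take $d=2$. The group $\Lambda$ is torsion free, because the orders $|G_n|$ are primes tending to infinity. So $K$ is connected. If $K$ is trivial, the density of $A_n$ tends to 0 or 1. Otherwise Theorem \ref{Ttwo} shows that $K$ is a circle and $W$ is an arc. A generator of $\Lambda$ then gives nontrivial characters $\xi_n$ of $G_n$, and the tail estimate gives $\|1_{A_n}-1_W\circ\xi_n\|_2\to0$. The set $\xi_n^{-1}(W)$ is an arithmetic progression. In both cases we have a contradiction.

For the last claim, let $G=(\Z/p\Z)^{d-1}$ with $p>M$ a large prime, viewed inside $\T^{d-1}$. Let $A$ be its intersection with the ball of radius $1/10$ about 0. As in Proposition \ref{Pball}, $A$ has mask dimension at most $d$. Necessarily $H=G$. Any $d-2$ characters are trivial on a common subgroup of order $p$. This subgroup has an element with a coordinate near $1/2$, which moves $A$ off itself.
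\end{proof}

\subsection{Connections with earlier work}\label{Sconn}

Kushnirenko \cite{Ku} showed that zero sequence entropy means discrete spectrum, and Huang, Li, Shao and Ye \cite{HLSY} showed that a minimal null system is an almost one-to-one extension of a group rotation. Corollary \ref{Cmef} bounds the dimension of that group. Cohomology has been related to VC theory in other settings by Yang \cite{Y} and by Basu and Patel \cite{BP}. The passage to a minimal closed set carrying a class, in Theorem \ref{Tmask}, is a classical device of dimension theory going back to Alexandroff.

The work closest to Section \ref{Stwo} is that of Le, Pavlov and Schlortt \cite{LPS}. They describe the recurrent strings in which masks of size $n$ see only linearly many patterns, and they prove that the group is then finite, an odometer, or the product of a circle with a finite cyclic group. Corollary \ref{Ctwo} assumes an irrational frequency, but restricts only the masks of size 3. From this restriction Sauer's lemma gives just a quadratic bound on the number of patterns.

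The use of Haussler's theorem to find almost periods is due to Alon, Fox and Zhao \cite{AFZ}, and the limit in the proof of Theorem \ref{Tfinite} is of the kind studied by Szegedy \cite{Sz}. Sisask \cite{Si}, Conant, Pillay and Terry \cite{CPT}, and Conant and Terry \cite{CT} approximate sets of bounded VC dimension using Bohr sets, with bounds on the rank that depend on the error. In Theorem \ref{Tfinite} the rank is independent of the error and is optimal. On the other hand, Sisask's bounds are explicit and need no subgroup $H$, and \cite{CPT,CT} cover nonabelian groups. Our proof gives no estimate for $M$.

\end{document}
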